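\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{\LARGE \bf Deciding Whether Equal-size Edge Modifications Always Increase Influence in the Friedkin-Johnsen Model Is $\AR$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two stubborn agents compete for influence in a network whose topology is known and whose edge weights are not. Whether a single edge modification can hurt the preferred agent is a question about paths. We ask whether paths also decide the net effect of a \emph{plan}, a list of modifications of one common, unspecified size. We show that, for any fixed rational degrees of stubbornness in $(0,1)$, deciding whether a plan always increases influence is complete for the universal theory of the reals, $\AR$. This holds although the input contains no numbers, and even if one agent lies on every cycle before and after the modifications. Hence, unless $\mathrm{NP}=\ER$, no efficiently checkable pattern characterises the plans that can fail. The reason is that every integer quartic form is encoded by a plan which always succeeds exactly when the form is nonnegative. Unconditionally, some plans fail only at weights with exponentially many digits. On general strongly connected networks with partly known weights, deciding whether influence never decreases is $\AR$-complete for modifications of prescribed sizes as well.
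\end{abstract}

\section{INTRODUCTION}

A platform that changes what its users see also changes whose views prevail among them. The Friedkin-Johnsen (FJ) model \cite{FJ} makes this precise. Agents average the opinions they receive, and stubborn agents keep returning to their initial opinions. The share of the mean final opinion owed to a stubborn agent is its \emph{influence centrality} \cite{Friedkin}.

Influence centrality depends on the edge weights, which are much harder to observe than the edges. One would therefore like to certify an intervention from the topology alone. An intervention usually alters many feeds, and in a competition some alterations favour the rival. What must be certified is their net effect.

\textit{Related Literature:}
The random-walk view of the FJ model is used in \cite{Gionis} for opinion maximisation. Rewiring and edge addition with known weights are studied, for example, in \cite{Coupette,Biondi}. Our starting point is the work of Shrinate, Seshadri and Tripathy \cite{SST}. They consider networks of type $\mathcal{C}^1$, in which one agent lies on every cycle. They give path conditions under which one modification raises the influence of a chosen agent, whatever the weights and the size of the modification, and they apply such modifications in sequence.

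The closest complexity results concern Markov chains. Le Roux and P\'erez \cite{LRP} characterise, in graph terms, when one state reaches a target at least as often as another for all transition probabilities. They show that this question is coNP-complete. It becomes $\AR$-complete when the probabilities are polynomials supplied in the input \cite{EPR}. Comparing two policies under the same unknown probabilities underlies safe policy improvement \cite{GPC}. This comparison is $\AR$-complete under polytopic uncertainty, which may tie different rows together \cite[Theorem 20]{EJPS}. In these two $\AR$-completeness results, the input can impose relations between unknown probabilities. A bare topology cannot do so, since the weights of different agents vary independently.

In this paper, we show that a bare topology nevertheless encodes real algebra once several modifications share a size. Our contributions are as follows:
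\begin{itemize}
\item For every integer quartic form, we construct a network of type $\mathcal{C}^1$ and a plan that preserves this type. The plan increases influence for all weights and all common sizes exactly when the form is nonnegative.
\item Recognising such plans is $\AR$-complete when the number of modifications is part of the input. Thus the path conditions of \cite{SST} cannot be completed to an efficiently checkable characterisation of plans, even on $\mathcal{C}^1$, unless $\mathrm{NP}=\ER$.
\item We construct plans that can fail, but only when a certain weight lies in a doubly exponentially small interval.
\item On general strongly connected networks with partly known weights, we prove $\AR$-completeness for prescribed sizes. This gives the hardness of comparing two policies with no ties between rows.
\end{itemize}

Sec. \ref{sec:pre} fixes the notation and Sec. \ref{sec:prob} defines plans. Sec. \ref{sec:top} describes the networks used in the construction. The main results are in Sec. \ref{sec:main}, followed by an example in Sec. \ref{sec:ex} and by open questions in Sec. \ref{sec:conc}. The proofs are in the appendices.

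\section{PRELIMINARIES}
\label{sec:pre}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a strongly connected digraph on $n$ agents. If $(j,i)\in\mathcal{E}$, we say that $i$ \emph{listens to} $j$. The edges entering $i$ form its \emph{feed}. A \emph{weight matrix} of $\mathcal{G}$ is a row-stochastic matrix $W=[w_{ij}]$ with $w_{ij}>0$ exactly when $i$ listens to $j$. Following \cite{SST}, $\mathcal{G}$ is of \emph{type} $\mathcal{C}^1$ if some agent, a \emph{global communicator}, lies on all cycles other than self-loops. We write $e_i$ for a unit vector and $\one$ for the all-ones vector.

\subsection{Friedkin-Johnsen Model}
The opinions evolve as
\[
\mathbf{x}(k+1)=(I-\beta)W\mathbf{x}(k)+\beta\mathbf{x}(0).
\]
The diagonal matrix $\beta$ has entries $\beta_1,\beta_2$ at the stubborn agents $s_1,s_2$ and is zero elsewhere. \emph{Throughout, $\beta_1,\beta_2\in(0,1)$ are arbitrary fixed rationals.} The opinions converge to $(I-(I-\beta)W)^{-1}\beta\mathbf{x}(0)$.

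\subsection{The theory of the reals}
The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. The class $\AR$ consists of their complements. It is known that $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$; see \cite{SS}. A \emph{quartic form} is a homogeneous polynomial of degree four. The \emph{length} of an integer polynomial is its number of variables plus the sum of the absolute values of its coefficients.

\section{PROBLEM FORMULATION}
\label{sec:prob}
We take $s_1$ to be the preferred agent. Its contributions to the final opinions and its influence centrality are
\[
h=\beta_1(I-(I-\beta)W)^{-1}e_{s_1},\qquad c(W)=\one^Th/n.
\]
The influence centrality of $s_2$ is $1-c(W)$.

\subsection{Plans of edge modifications}
Let $a,b,d$ be distinct agents such that $b$ listens to $d$. The modification $(a,b,d)$ of size $w$ moves weight $w$ from the edge $(d,b)$ to the edge $(a,b)$, which is created if necessary \cite{SST}.

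\begin{definition}
A \emph{plan} $\mathcal{M}$ is a finite list of modifications, with repetitions allowed and written out in full. Applied with size $w>0$, it yields
\[
W_w=W+w\sum_{(a,b,d)\in\mathcal{M}}e_b(e_a-e_d)^T.
\]
The size is \emph{feasible} if the total weight taken from each edge is less than its weight. The plan is \emph{permissible} if the modified network is of type $\mathcal{C}^1$. It is \emph{safe} if $c(W_w)>c(W)$ for every weight matrix $W$ and every feasible $w$.
\end{definition}

Safety is a property of a digraph and a list of triples. For one modification, it is the guarantee sought in \cite{SST}. \emph{Which plans are safe?}

\subsection{The effect of a plan}
Let $g_v$ be the probability that the Markov chain with transition matrix $W$, started at $v$, visits $s_1$ before $s_2$. Define the \emph{traffic} vector by $\pi(W)^T=\one^T(I-(I-\beta)W)^{-1}$. It is the unique solution of
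\begin{equation}
\label{eq:traffic}
\pi_v=1+\sum_u\pi_u(1-\beta_{uu})w_{uv},
\end{equation}
and all its entries are at least $1$. We use a standard perturbation identity, whose proof is recalled in Appendix B.

\begin{lemma}
\label{lm:gain}
We have $h=h_{s_2}\one+Dg$ with $D=h_{s_1}-h_{s_2}>0$. With $g$ and $D$ computed from $W$,
\[
c(W_w)-c(W)=\frac{wD}{n}\sum_{\mathcal{M}}(1-\beta_{bb})\,\pi_b(W_w)\,(g_a-g_d).
\]
\end{lemma}

\begin{remark}
\label{rem:single}
A single modification can thus lower $c$ exactly when $g_a<g_d$ is possible. By the argument of \cite{LRP}, this means that there are vertex-disjoint paths from $s_2$ to $a$ and from $s_1$ to $d$. On $\mathcal{C}^1$, splitting the global communicator leaves a search for at most three disjoint paths in an acyclic graph, which takes polynomial time \cite{FHW}. If the modifications in a list have independent sizes, the same identity, with each term weighted by its size, shows that the list can lower $c$ exactly when one of its members can. The difficulty below comes from the common size.
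\end{remark}

\section{A FAMILY OF NETWORKS OF TYPE $\mathcal{C}^1$}
\label{sec:top}
\subsection{Cells and relays}
A \emph{cell network} has six agents $s_1,s_2,f,o,p,q$ and an ordered list of cells $1,\dots,M$.
\begin{itemize}
\item $s_2$ listens to $s_1$, $s_1$ listens to $f$, and $f$ listens to $o$. Both $p$ and $q$ listen to $s_2$.
\item A \emph{simple cell} $i$ has an agent $Y_i$ and a \emph{relay} $R_i$. The agent $Y_i$ listens to $s_1$ and $R_i$, with weights $y_i$ and $1-y_i$.
\item A \emph{double cell} has, in addition, an agent $Z_i$ and a second relay $R_i'$. The agent $Z_i$ listens to $Y_i$ and $R_i'$, with weights $z_i$ and $1-z_i$.
\item Every relay listens to $s_2$.
\item $o$ listens to $s_1,p,q$ and to all $Y_i$ and $Z_i$.
\end{itemize}
This network is strongly connected. Its unknown weights are $y_i,z_i\in(0,1)$ and the feed of $o$. Put $z_i=0$ in a simple cell. We have $g_{Y_i}=y_i$ and $g_{Z_i}=z_iy_i$, while $g$ vanishes at $p$, $q$ and the relays. The sums of $g$ over one cell and over all cells are
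\[
\sigma_i=(1+z_i)y_i,\qquad S=\textstyle\sum_i\sigma_i.
\]

We use three kinds of modifications.
\begin{itemize}
\item[A.] $(a,b,s_2)$, where $b$ is $p$ or a relay, and $a$ is $s_1$, $Y_j$ or $Z_j$. If $b$ belongs to cell $i$, we require $j>i$.
\item[B.] $(a,f,o)$, where $a$ is $s_2$, $Y_j$ or $Z_j$.
\item[C.] $(p,q,s_2)$.
\end{itemize}
Order the agents other than $s_1$ as $f,o,q,p$, cell $1,\dots,$ cell $M$, $s_2$, with the order $Z_i,Y_i,R_i,R_i'$ inside a cell. Before and after these modifications, each of them listens only to $s_1$ or to later agents. Hence $s_1$ is a global communicator and all such plans are permissible.

\subsection{The nominal gain}
Put
\[
\alpha_0=1+\frac{1-\beta_1}{\beta_1}\big((1-\beta_2)n+3\beta_2\big),\quad
\alpha_1=\frac{(1-\beta_1)\beta_2}{\beta_1},
\]
\[
N_p=1,\qquad N_{R_i}=2+z_i-\sigma_i,\qquad N_{R_i'}=2-z_i.
\]
The \emph{nominal gain} of a modification is $N_bg_a$ for kind A, $(\alpha_0+\alpha_1S)(g_a-1)$ for kind B, and $0$ for kind C. The nominal gain of a plan is the sum over its members. It is a polynomial in the cell weights.

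\begin{lemma}
\label{lm:nominal}
For every weight matrix, the quantity
\[
\Delta(W)=\textstyle\sum_{\mathcal{M}}\pi_b(W)(g_a-g_d)
\]
is at least the nominal gain. For fixed cell weights, it tends to the nominal gain as $w_{os_1}\to1$.
\end{lemma}

\begin{lemma}
\label{lm:realise}
Consider a polynomial
\begin{equation}
\label{eq:form}
Q(\sigma)-\sum_{i<j}\big(\mu_{ij}z_i\sigma_j+\nu_{ij}\sigma_iy_j\big)+\lambda(y,z,\sigma)
\end{equation}
with integer coefficients. Here $\mu_{ij},\nu_{ij}\ge0$, $\lambda$ is affine, and $Q$ is a quadratic form with $Q(e_i)\ge0$ and $Q(e_i-e_j)\ge0$ for all $i,j$. A positive multiple of \eqref{eq:form} is the nominal gain of a plan of kinds A and B that contains $(s_1,p,s_2)$. The plan can be written down in time polynomial in $M$ and the length of \eqref{eq:form}.
\end{lemma}

Both lemmas are proved in Appendix B. The single feedback loop supplies the products $S\sigma_i$, and with them every square $\sigma_i^2$. The forward edges of kind A then cancel the unwanted cross terms. In this way, one global communicator can penalise the violation of any number of linear relations among the $\sigma_i$.

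\section{IDENTIFICATION OF SAFE PLANS}
\label{sec:main}
Our first result turns an arbitrary homogeneous quartic inequality into a statement about influence.

\begin{thm}
\label{thm:univ}
Let $F(t_1,\dots,t_N)$ be an integer quartic form. In time polynomial in its length, one can construct a network of type $\mathcal{C}^1$, a permissible plan and $N$ marked edges with the following properties. Write the weights of the marked edges as $\frac12+t_i$.
\begin{enumerate}
\item If $F(t)\ge0$, then $c(W_w)>c(W)$ for all values of the other weights and every feasible $w$.
\item If $F(t^*)<0$, then for every sufficiently small $\rho>0$ there is a weight matrix with $t=\rho t^*$ such that $c(W_w)<c(W)$ for all sufficiently small $w>0$.
\end{enumerate}
In particular, the plan is safe if and only if $F\ge0$ on $\mathbb{R}^N$.
\end{thm}

The proof is in Appendix A. The plans consist of modifications of kinds A, B and C. Taken alone, a modification of kind A always helps $s_1$, and one of kind C changes nothing. Every modification that can hurt $s_1$ is made in the feed of the single agent $f$.

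\begin{thm}
\label{thm:complete}
Given a strongly connected network with two stubborn agents and a plan, deciding whether the plan is safe is $\AR$-complete. It remains so for permissible plans on networks of type $\mathcal{C}^1$. The same holds for deciding whether the plan never lowers $c$.
\end{thm}

Theorem \ref{thm:complete} is also proved in Appendix A. Suppose that the unsafe plans were exactly those exhibiting some pattern of polynomial size that can be checked in polynomial time, such as a system of paths, cuts or forests. Then unsafety would be in NP, and so $\mathrm{NP}=\ER$. By Remark \ref{rem:single}, such a pattern does describe the single modifications that can lower $c$. The next consequence needs no complexity assumption.

\begin{cor}
\label{cor:hidden}
For every $m\ge1$, there are a network of type $\mathcal{C}^1$, a permissible plan, both of size polynomial in $m$, and an edge $(j,i)$ with the following property. The plan lowers $c$ for some $W$ and $w$, but $c(W_w)\le c(W)$ for a feasible $w$ implies
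\[
0<\big|w_{ij}-\tfrac12\big|<2^{-2^m}.
\]
\end{cor}

Such a plan is unsafe, yet it succeeds on every rational weight matrix whose denominators are at most $2^{2^m-1}$. A trial with uniformly random feeds exposes it with probability at most $2^{1-2^m}$.

In Theorem \ref{thm:univ}, the loss occurs for small sizes. \emph{Does the difficulty disappear when the sizes are prescribed?} It does not, if we allow general networks and some known weights.

\begin{thm}
\label{thm:fixed}
The following problem is $\AR$-complete. We are given a strongly connected network with two stubborn agents. Some feeds consist of two edges with unknown weights, which vary independently from feed to feed. All other weights are given rationals. We are also given feasible modifications of the known feeds, with rational sizes. Decide whether their joint effect never lowers $c$.
\end{thm}

The proof is in Appendix A. It also applies to Markov decision processes: make $s_1,s_2$ absorbing, and read the old and new feeds as two actions. Deciding whether one deterministic policy always reaches a target with at least the probability of another is then $\AR$-hard, even when the uncertainty set is a product of intervals, one for each uncertain state.

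\section{AN ILLUSTRATIVE EXAMPLE}
\label{sec:ex}
Take one simple cell and $\beta_1=\beta_2=\frac12$. Then $n=8$, $\alpha_0=\frac{13}{2}$ and $\alpha_1=\frac12$. Consider the plan with $10$ copies each of $(Y_1,f,o)$ and $(s_2,f,o)$, $60$ copies of $(s_1,R_1,s_2)$, and $11$ copies of $(s_1,p,s_2)$. With $y=y_1$, its nominal gain is
\[
5(13+y)(y-2)+60(2-y)+11=5y^2-5y+1.
\]
By Lemmas \ref{lm:gain} and \ref{lm:nominal}, for small $w$ the plan helps $s_1$ whenever $y$ is close to $0$ or to $1$. It hurts $s_1$ when $y=\frac12$ and $o$ listens almost only to $s_1$. Thus, even with eight agents, a plan can succeed at both extremes of a weight and fail in between.

\section{CONCLUSIONS AND FUTURE WORKS}
\label{sec:conc}
Paths decide whether one edge modification can hurt a stubborn agent. For a list of modifications of equal size, the same question is as hard as deciding polynomial inequalities over the reals, and one global communicator is enough to make it so. Efficient weight-independent certificates for general plans should therefore be expected to give sufficient conditions only.

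Our plans contain polynomially many modifications, and we do not determine the complexity when their number is fixed. We also leave open whether Theorem \ref{thm:fixed} holds within $\mathcal{C}^1$, and what happens on undirected networks with symmetric weights.

\section*{Appendix A}
We need three lemmas on polynomials and analytic functions, which are proved in Appendix B. The first expresses a quartic form through two fixed functions of one variable, with an error of known sign.

\begin{lemma}
\label{lm:ridge}
Let $V_+,V_-$ be analytic at $0$ with rational Taylor coefficients. Suppose that the coefficients of $s^4$ and $s^6$ in $V_+$ are positive, and that the coefficient of $s^4$ in $V_-$ is negative. Let $\tilde V_\pm$ be $V_\pm$ minus its Taylor polynomial of degree two, and fix $s_0>0$.

There is a constant $\kappa>0$ with the following property. From an integer quartic form $F$, one can compute signs $\epsilon_j$ and linear forms $\ell_j$ in time polynomial in the length of $F$. The $\ell_j$ have coefficients in a fixed finite set of rationals and have no common zero except $0$. On $[-\frac12,\frac12]^N$ we have $|\ell_j|\le s_0$, and $\Psi(t)=\sum_j\tilde V_{\epsilon_j}(\ell_j(t))$ satisfies
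\begin{equation}
\label{eq:ridge}
\Psi(t)\ge\kappa F(t),\qquad \Psi(t)=\kappa F(t)+O(|t|^6).
\end{equation}
\end{lemma}

The second lemma produces such functions from three cells. For $u,v,y,z\in(0,1)$, put
\begin{gather*}
\xi=\tfrac23(1+z),\qquad \eta=2y,\\
\mathbf{a}=(A,B,C)=(2-2u,\;2-2v,\;\xi\eta).
\end{gather*}
With $\mathbf{d}_+=(1,1,1)$ and $\mathbf{d}_-=(1,0,0)$, define
\[
\Gamma_\pm(s)=\xi A+\eta B-A-B-C+1+K|\mathbf{a}-\one-s\mathbf{d}_\pm|^2.
\]

\begin{lemma}
\label{lm:gadget}
There are an integer $K\ge1$ and $s_0>0$ such that, for $|s|\le s_0$, $\Gamma_\pm(s)$ attains a minimum $V_\pm(s)$ over $(u,v,y,z)\in(0,1)^4$. The functions $V_\pm$ satisfy the hypotheses of Lemma \ref{lm:ridge}. Moreover, $V_\pm(s)=\theta_\pm s^2+O(s^3)$ with $\theta_+\le K$ and $\theta_-\le0$.
\end{lemma}

The third lemma supplies hard forms. Nonnegativity of quartic forms is $\AR$-complete by \cite{BDJ}. We need polynomially bounded coefficients and an explicit example, so we give a direct proof. It uses a repeated-squaring device of the kind found in \cite[Lemma 2.7]{SS}. Let $\omega_m=8^{-2^{m-1}}$ and
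\begin{align*}
H_m={}&t_0^2(8t_1-t_0)^2+64\sum_{i=1}^{m-1}(t_0t_{i+1}-t_i^2)^2\\
&+4t_m^4-4t_0^2t_m^2.
\end{align*}

\begin{lemma}
\label{lm:hard}
(i) The form $H_m$ takes negative values, and $H_m\ge-16\omega_m^2t_0^4$. If $H_m(t)<0$, then $0<|t_m|<2\omega_m|t_0|$.

(ii) Deciding whether an integer quartic form is nonnegative is $\AR$-hard when its coefficients are written in unary.
\end{lemma}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:univ}:}
Apply Lemma \ref{lm:ridge} to $F$, with $V_\pm$ and $s_0$ from Lemma \ref{lm:gadget}.

\textbf{The network.} Start with $N$ simple cells and mark their edges $(s_1,Y_i)$, so that $t_i=\sigma_i-\frac12$. For each index $j$, append three cells in this order: a simple cell with weight $v$, a double cell with weights $y,z$, and a simple cell with weight $u$. Let $\Gamma^j$ be $\Gamma_{\epsilon_j}(\ell_j(t))$ evaluated at these four weights, and put
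\[
\Phi=\textstyle\sum_j\big(\Gamma^j-\theta_{\epsilon_j}\ell_j(t)^2\big).
\]
By Lemmas \ref{lm:ridge} and \ref{lm:gadget},
\begin{equation}
\label{eq:Phi}
\Phi\ge\Psi(t)\ge\kappa F(t).
\end{equation}
For every $t$, the other cell weights can be chosen so that $\Phi=\Psi(t)$.

\textbf{The plan.} We check that $\Phi$ has the form \eqref{eq:form}. Up to affine terms, $\xi A+\eta B=-\frac43zu-4vy$. Both products have the required sign and order of cells. Also $C=\frac43\sigma$, where $\sigma=(1+z)y$ belongs to the double cell. The remaining quadratic terms of block $j$ are
\[
K\big|(-2u,-2v,\tfrac43\sigma)-\ell\,\mathbf{d}_{\epsilon_j}\big|^2-\theta_{\epsilon_j}\ell^2,
\]
where $\ell=\ell_j(\sigma_1,\dots,\sigma_N)$. This is a quadratic form in the cell sums. If $\epsilon_j=-$, it is nonnegative. If $\epsilon_j=+$, evaluate it at a vector with at most two nonzero entries. One of $u,v,\sigma$ is then zero, so the value is at least $(K-\theta_+)\ell^2\ge0$. The conditions on $Q$ follow by summing over $j$.

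The coefficients of $\Phi$ are polynomially bounded and have a fixed common denominator. Lemma \ref{lm:realise} gives a plan $\mathcal{M}_0$ of polynomial length $k$, containing $(s_1,p,s_2)$, whose nominal gain is $L\Phi$ for some $L>0$. Put $\Lambda=n/\beta_1$. Obtain $\mathcal{M}$ from $\mathcal{M}_0$ by adding
\[
k'=\lceil2k^2n\Lambda^2\rceil+1
\]
copies of $(p,q,s_2)$. Since $g_p=g_{s_2}=0$, Lemma \ref{lm:gain} shows that $c(W_w)-c(W)$ has the sign of
\[
\Delta_w=\textstyle\sum_{\mathcal{M}_0}\pi_b(W_w)(g_a-g_d).
\]

\textbf{Part 1.} Any $n$ consecutive positions of a walk in the modified network include $s_1$. Hence, for every row-stochastic $W'$ supported on that network, the row sums of $(I-(I-\beta)W')^{-1}$ are at most $\Lambda$. In particular $\|\pi(W')\|_1\le n\Lambda$.

Let $\hat W$ be obtained from $W$ by applying only the $k'$ copies of $(p,q,s_2)$. They send part of the traffic of $q$ to $s_2$ through $p$ instead of directly. Substitution in \eqref{eq:traffic} gives
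\[
\pi(\hat W)=\pi(W)+wk'\pi_q(W)\,e_p.
\]
Write $W_w=\hat W+wE$, where $E$ is the matrix of $\mathcal{M}_0$. Its rows at $s_1,s_2$ vanish, so
\[
\pi(W_w)^T-\pi(\hat W)^T=w\,\pi(\hat W)^TE\,(I-(I-\beta)W_w)^{-1}.
\]
The $\ell_1$ norm of this vector is at most $2wkn\Lambda^2$.

Every modification of $\mathcal{M}_0$ with $b=p$ has $g_a-g_d\ge0$, and one of them has $g_a-g_d=1$. Moreover, $\pi_q(W)\ge1$, and $|g_a-g_d|\le1$ for all $k$ modifications. With Lemma \ref{lm:nominal} and \eqref{eq:Phi}, we obtain
\[
\Delta_w\ge\Delta(W)+wk'-2wk^2n\Lambda^2\ge L\kappa F(t)+w.
\]
This is positive whenever $F(t)\ge0$.

\textbf{Part 2.} By \eqref{eq:ridge}, $\Psi(\rho t^*)=\kappa\rho^4F(t^*)+O(\rho^6)<0$ for small $\rho>0$. Choose cell weights with $t=\rho t^*$ and $\Phi=\Psi(t)$. By Lemma \ref{lm:nominal}, $\Delta(W)<0$ when $w_{os_1}$ is close enough to $1$. Finally, $\Delta_w\to\Delta(W)$ as $w\to0$. \hfill$\square$

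\medskip
\noindent\textbf{Proof of Theorem \ref{thm:complete}:}
A plan is unsafe exactly when there are a weight matrix $W$, a feasible $w$ and vectors $h,h'$ such that
\begin{gather*}
h=(I-\beta)Wh+\beta_1e_{s_1},\quad h'=(I-\beta)W_wh'+\beta_1e_{s_1},\\
\one^Th'\le\one^Th.
\end{gather*}
This is a polynomial system of polynomial size, so safety is in $\AR$. Making the last inequality strict handles the other version. Hardness of both versions follows from Lemma \ref{lm:hard}(ii) and Theorem \ref{thm:univ}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:hidden}:}
Apply Theorem \ref{thm:univ} to $H_m$, which has length $O(m)$, and take the edge marked by $t_m$. By Part 2, the plan can lower $c$. By Part 1, it can fail to increase $c$ only if $H_m(t)<0$. As $|t_0|<\frac12$, Lemma \ref{lm:hard}(i) then gives $0<|t_m|<\omega_m<2^{-2^m}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:fixed}:}
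Membership follows as for Theorem \ref{thm:complete}. For hardness, let $F$ be as in Lemma \ref{lm:hard}(ii). Apply Lemma \ref{lm:ridge} with $s_0=\frac12$ and
\[
V_+(s)=3(1+s)^{4/3},\qquad V_-(s)=3(1+s)^{2/3}.
\]
The binomial series gives the required signs. The Taylor polynomials of degree two are $3+4s+\frac23s^2$ and $3+2s-\frac13s^2$.

\textbf{Two rational functions.} For each $j$, take variables $X_j=1+\zeta_j$ and $X_j'=1+\zeta_j'$ with $|\zeta_j|,|\zeta_j'|<\varepsilon$. The small rational $\varepsilon$ is chosen below. Put
\[
(\tau_j,\chi_j)=
\begin{cases}
\big(X_j+X_j',\ 1/(X_jX_j')\big),&\epsilon_j=+,\\
\big(X_jX_j',\ 1/X_j+1/X_j'\big),&\epsilon_j=-.
\end{cases}
\]
Let $\tau_j^0,\chi_j^0$ be their values at $X_j=X_j'=1$. For $\gamma>0$, the inequality of arithmetic and geometric means gives
\begin{equation}
\label{eq:amgm}
\tau_j\gamma^2+\chi_j\ge V_{\epsilon_j}(\gamma-1),
\end{equation}
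with equality at $X_j=X_j'=\gamma^{-2/3}$. With $\delta_j=\tau_j-\tau_j^0$ and $\gamma_j=1+\ell_j(t)$, define
\begin{align*}
T_{\rm old}&=\textstyle\sum_j(\chi_j^0-\chi_j),\\
T_{\rm new}&=\textstyle\min_{t\in\mathbb{R}^N}\sum_j\big(\delta_j\gamma_j^2+\tfrac43\ell_j(t)^2\big).
\end{align*}
The $\ell_j$ have no common zero except $0$. For small $\varepsilon$, the quadratic is therefore strictly convex, and its minimiser lies in $[-\frac12,\frac12]^N$.

For both signs, $\tau_j^0(1+s)^2+\chi_j^0-\frac43s^2$ is the Taylor polynomial $P_j(s)$ of $V_{\epsilon_j}$ given above. Hence
\[
T_{\rm new}-T_{\rm old}=\textstyle\min_t\sum_j\big(\tau_j\gamma_j^2+\chi_j-P_j(\ell_j(t))\big).
\]
If $F\ge0$, then \eqref{eq:amgm} and \eqref{eq:ridge}, applied at the minimiser, give $T_{\rm new}\ge T_{\rm old}$. If $F(t^*)<0$, take $X_j=X_j'=(1+\ell_j(\rho t^*))^{-2/3}$ with $\rho$ small. Then $T_{\rm new}-T_{\rm old}\le\Psi(\rho t^*)<0$.

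\textbf{A common form.} List the variables $\zeta_j,\zeta_j'$ as $\zeta_1,\dots,\zeta_r$. We claim that each of the two functions equals $\sum_iv_i$, where $v$ solves
\begin{equation}
\label{eq:lft}
v_i=\zeta_i\big(1+(Jv)_i\big),\qquad i=1,\dots,r,
\end{equation}
for a rational matrix $J=J_{\rm old}$ or $J_{\rm new}$. The solution is unique for small $\varepsilon$. Let $v_j,v_j'$ denote the entries belonging to $\zeta_j,\zeta_j'$.

For $T_{\rm old}$, use $v_j=\zeta_j(1-v_j)$, so that $1-v_j=1/X_j$. If $\epsilon_j=-$, use the same equation for $v_j'$. If $\epsilon_j=+$, use $v_j'=\zeta_j'(1-v_j-v_j')$, so that $1-v_j-v_j'=1/(X_jX_j')$.

For $T_{\rm new}$, let $\Pi$ be the orthogonal projector onto the range of $t\mapsto(\ell_j(t))_j$. It is a rational matrix. Stationarity at the minimiser reads
\[
\gamma_j=1-\tfrac34\textstyle\sum_k\Pi_{jk}\delta_k\gamma_k.
\]
It also gives $\frac43\sum_j\ell_j^2=-\sum_j\delta_j\gamma_j\ell_j$, so the minimum is $\sum_j\delta_j\gamma_j$. Put $v_j=\zeta_j\gamma_j$. Put $v_j'=\zeta_j'\gamma_j$ if $\epsilon_j=+$, and $v_j'=\zeta_j'(\gamma_j+v_j)$ if $\epsilon_j=-$. In both cases $v_j+v_j'=\delta_j\gamma_j$. Substituting this in the stationarity equation proves the claim.

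\textbf{The network.} Take agents $s_1,s_2$ and $U_i,U_i^+,U_i^-$ for $i\le r$. Both stubborn agents listen to all $U_i$ with equal weights. The agent $U_i$ listens to $U_i^+$ and $U_i^-$ with unknown weights $y_i$ and $1-y_i$. Put $\zeta_i=\varepsilon(2y_i-1)$.

Let $\bar g$ be the mean of the $g_{U_i}$, and let $\mu=\frac14+\frac12\bar g$. The agents $U_i^\pm$ listen to $s_1,s_2$ and all $U_k$, with known weights such that
\[
g_{U_i^\pm}=\mu\pm\varepsilon\Big(1+\sum_kJ_{ik}(g_{U_k}-\mu)\Big).
\]
The right side is affine in the $g_{U_k}$. We use its coefficients as the weights of the $U_k$, its constant term as the weight of $s_1$, and give the remaining weight to $s_2$. At $\varepsilon=0$, these weights are $\frac1{2r}$, $\frac14$ and $\frac14$. They are therefore positive for small $\varepsilon$, and the network is strongly connected. Every smallness condition on $\varepsilon$ is met by a norm bound involving rational matrices of polynomial bit size. A suitable $\varepsilon$ can thus be computed in polynomial time.

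The numbers $v_i=g_{U_i}-\mu$ satisfy \eqref{eq:lft}. Averaging them gives $\bar g=\frac12+\frac2r\sum_iv_i$. Let $\bar h$ be the mean of the $h_{U_i}$. We have $h_{s_1}=\beta_1+(1-\beta_1)\bar h$ and $h_{s_2}=(1-\beta_2)\bar h$. Lemma \ref{lm:gain} then yields
\[
\bar h=\frac{\beta_1\bar g}{\beta_1\bar g+\beta_2(1-\bar g)}.
\]
The terms in $\varepsilon$ cancel between $U_i^+$ and $U_i^-$, so
\[
nc=(1+r/2)(h_{s_1}+h_{s_2})+2r\bar h.
\]
Thus $c$ is a strictly increasing function of $\sum_iv_i$, and this function does not depend on $J$.

Start from the weights given by $J_{\rm old}$. In each known feed, move weight from the edges that must decrease to those that must increase, until the weights given by $J_{\rm new}$ are reached. These are polynomially many feasible modifications of rational sizes. They never lower $c$ exactly when $T_{\rm new}\ge T_{\rm old}$ throughout, that is, when $F\ge0$. \hfill$\square$

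\section*{Appendix B}
\noindent\textbf{Proof of Lemma \ref{lm:gain}:}
At every non-stubborn agent, $h_v=(Wh)_v$. Hence $h=h_{s_2}\one+Dg$. If $D\le0$, then $h$ is smallest at $s_1$ and largest at $s_2$. The equations at these agents then give $h_{s_1}\ge1$ and $h_{s_2}\le0$, a contradiction. If $h'$ corresponds to $W_w$, subtracting the equations for $h$ and $h'$ gives
\[
(I-(I-\beta)W_w)(h'-h)=(I-\beta)(W_w-W)h.
\]
Multiply on the left by $\pi(W_w)^T/n$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:nominal}:}
Drop the nonnegative terms coming from $o$ in \eqref{eq:traffic}. This gives $\pi_p\ge1$, $\pi_{Z_i}\ge1$ and $\pi_{Y_i}\ge1+z_i$. It follows that
\[
\pi_{R_i'}\ge2-z_i,\qquad \pi_{R_i}\ge1+(1+z_i)(1-y_i)=N_{R_i}.
\]
So a modification of kind A contributes $\pi_bg_a\ge N_bg_a$. One of kind C contributes $0$.

For kind B, note that $h_{s_2}=(1-\beta_2)h_{s_1}$, and so $h_v=h_{s_1}(1-\beta_2+\beta_2g_v)$. Also $h_{s_1}\le1$ and $\sum_vg_v=1+2g_o+S\le3+S$. Since $\beta_1\pi_{s_1}=\one^Th$, we obtain
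\[
\pi_f=1+(1-\beta_1)\pi_{s_1}\le\alpha_0+\alpha_1S.
\]
Therefore
\[
\pi_f(g_a-g_o)\ge\pi_f(g_a-1)\ge(\alpha_0+\alpha_1S)(g_a-1).
\]
At $w_{os_1}=1$, every walk still reaches $s_1$, so $\pi$, $g$ and $h$ extend continuously to this point. There the dropped terms vanish and $g_o=h_{s_1}=1$. All the inequalities become equalities. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:realise}:}
Call a polynomial \emph{available} if it is a nonnegative rational combination of nominal gains of kinds A and B. The sum of $N_b$ over the relays of cell $i$ is $n_i-\sigma_i$, where $n_i\in\{2,4\}$.

First, all affine functions of $y,z,\sigma$ with rational coefficients are available. The modifications at $p$ give $1$, $y_i$ and $\sigma_i-y_i$, and hence $\sigma_i$. The modification $(s_2,f,o)$ gives $-\alpha_0-\alpha_1S$, and hence $-1$. The modifications $(s_1,b,s_2)$ at the relays of cell $i$ together give $n_i-\sigma_i$. This yields $-\sigma_i$ and then $-y_i$. Taken separately in a double cell, they yield $z_i$ and $-z_i$.

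We may now ignore affine terms. Kind B, with $a$ ranging over $Y_i$ and, if present, $Z_i$, gives $\alpha_1S\sigma_i$. For $i<j$, kind A gives $(n_i-\sigma_i)\sigma_j$ and $(n_i-\sigma_i)y_j$, and also $(2-z_i)\sigma_j$ if cell $i$ is double. So $S\sigma_i$, $-\sigma_i\sigma_j$, $-\sigma_iy_j$ and $-z_i\sigma_j$ are available. Comparing coefficients shows that
\[
Q(\sigma)=\sum_iQ(e_i)\,S\sigma_i-\sum_{i<j}Q(e_i-e_j)\,\sigma_i\sigma_j.
\]
Hence \eqref{eq:form} is available. Adding the representations of $1$ and $-1$ ensures that $(s_1,p,s_2)$ occurs.

The only divisions are by the constant $\alpha_1$ and by $\alpha_0$, which has a bounded denominator and a numerator $O(n)$. The coefficients of the combination are thus polynomially bounded, with a polynomially bounded common denominator. Clearing it gives the multiplicities of the plan. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:ridge}:}
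Let $a_\pm$ be the coefficient of $s^4$ in $V_\pm$. Then
\[
E_\pm(s)=\frac{\tilde V_\pm(s)+\tilde V_\pm(-s)}{2|a_\pm|}=\pm s^4+b_\pm s^6+O(s^8),
\]
with $b_+>0$. Choose a positive integer $k$ with $b_+k^6+(k^4+1)b_->0$. Put
\[
G_+(s)=E_+(s),\qquad G_-(s)=E_+(ks)+(k^4+1)E_-(s).
\]
Both functions are even, have a positive coefficient of $s^6$, and satisfy $G_\pm(s)=\pm s^4+O(s^6)$. Hence $G_\pm(s)\ge\pm s^4$ near $0$.

Apply the polarisation identity
\begin{multline*}
192\,t_at_bt_ct_d\\=\sum_{\iota\in\{\pm1\}^3}\iota_1\iota_2\iota_3\,(t_a+\iota_1t_b+\iota_2t_c+\iota_3t_d)^4
\end{multline*}
to each monomial of $F$, repeated according to its coefficient. Add $t_i^4-t_i^4$ for every variable. This writes $192F=\sum_i\pm m_i(t)^4$ with polynomially many terms. The $m_i$ are integer linear forms with $|m_i|\le2$ on the cube and no common zero except $0$.

For a sufficiently small fixed rational $\delta>0$, the sum $\sum_iG_\pm(\delta m_i(t))$, with matching signs, is at least $192\delta^4F(t)$ on the cube. It equals $192\delta^4F(t)+O(|t|^6)$. It is a positive rational combination of the functions $\tilde V_\pm$ at the forms $\pm\delta m_i$ and $\pm k\delta m_i$, which are bounded by $s_0$ once $2k\delta\le s_0$. Multiply by a fixed integer to clear denominators, and replace integer coefficients by repetition. \hfill$\square$

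\medskip
\noindent\textbf{Proof of Lemma \ref{lm:gadget}:}
On $[0,3]^3$, let $\varphi(\mathbf{a})=2\sqrt{ABC}-A-B-C+1$. It is analytic near $\one$, with rational Taylor coefficients, $\varphi(\one)=0$ and $\nabla\varphi(\one)=0$. Consider its Moreau envelope
\[
V_\pm(s)=\min_{\mathbf{a}\in[0,3]^3}\big(\varphi(\mathbf{a})+K|\mathbf{a}-\one-s\mathbf{d}_\pm|^2\big).
\]
Since $\xi A+\eta B\ge2\sqrt{ABC}$, we have $\Gamma_\pm(s)\ge V_\pm(s)$.

For $|s|\le1$, comparison with the point $\one+s\mathbf{d}_\pm$ shows that every minimiser satisfies $K|\mathbf{a}-\one-s\mathbf{d}_\pm|^2\le2\max|\varphi|$. It is therefore as close to $\one$ as we wish when $K$ is large and $s$ is small. Take $\xi=\sqrt{BC/A}$ and $\eta=\sqrt{AC/B}$ at a minimiser. The corresponding $u,v,y,z$ are close to $\frac12$, and they give $\Gamma_\pm(s)=V_\pm(s)$.

With $\mu=1/K$, every such minimiser solves
\[
\mathbf{a}=\one+s\mathbf{d}_\pm-\tfrac{\mu}{2}\nabla\varphi(\mathbf{a}).
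\]
By the analytic implicit function theorem, this equation has a unique solution $\mathbf{a}(s,\mu)$ near $\one$ for $(s,\mu)$ near $0$. The solution is analytic, and $\mathbf{a}(0,\mu)=\one$. Thus
\[
V_\pm(s)=\varphi(\mathbf{a})+\tfrac{\mu}{4}|\nabla\varphi(\mathbf{a})|^2
\]
is analytic in $(s,\mu)$ and is $O(s^2)$. For rational $\mu$, its Taylor coefficients in $s$ are rational. Indeed, those of $\mathbf{a}$ are found successively by inverting the rational matrix $I+\frac\mu2\nabla^2\varphi(\one)$.

At $\mu=0$, the two functions are
\[
2(1+s)^{3/2}-2-3s\quad\text{and}\quad 2(1+s)^{1/2}-2-s.
\]
In the first, the coefficients of $s^2,s^4,s^6$ are $\frac34,\frac3{64},\frac7{512}$. In the second, those of $s^2,s^4$ are $-\frac14,-\frac5{64}$. The coefficients are continuous in $\mu$, so all the required inequalities hold for a sufficiently large integer $K$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:hard}:}
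(i) If $t_0=0$, then $H_m\ge0$. By homogeneity, assume $t_0=1$. Put $r_1=t_1-\frac18$ and $r_{i+1}=t_{i+1}-t_i^2$, so that
\[
H_m=64|r|^2+4t_m^4-4t_m^2.
\]
The point $t_i=\omega_i$ has $r=0$ and $H_m<0$.

Suppose that $H_m<0$. Then $16|r|^2<t_m^2-t_m^4\le\frac14$. So $|r|<\frac18$, $|r|<|t_m|/4$ and $t_m\ne0$. By induction, $|t_i|<\frac14$ for $i\ge1$. Since $\omega_{i+1}=\omega_i^2$ and $\omega_i\le\frac18$,
\[
|t_{i+1}-\omega_{i+1}|\le\tfrac12|t_i-\omega_i|+|r|.
\]
Hence $|t_m-\omega_m|\le2|r|<|t_m|/2$. This gives $|t_m|<2\omega_m$ and $H_m\ge-4t_m^2\ge-16\omega_m^2$.

(ii) It is $\ER$-complete to decide whether a system of equations $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution with all variables in $[\frac12,2]$ \cite{AAM}. Replace these equations by the quadratic forms
\[
t_0(x_i-t_0),\qquad t_0(x_i+x_j-x_k),\qquad x_ix_j-t_0^2.
\]
For every $i$, add the form $(2x_i-t_0)(2t_0-x_i)-u_i^2$, where $u_i$ is a new variable. Let $G$ be the sum of the squares of all these forms. It is a quartic form of polynomial length. A zero of $G$ with $t_0=0$ has $2x_i^2+u_i^2=0$ for all $i$. Hence $G$ has a zero other than $0$ exactly when the system is solvable.

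We use the following case of \cite[Theorem 1]{JPT}. Let an integer polynomial of degree four in $d\ge2$ variables have coefficients bounded in absolute value by $B\ge2d+2$. If its minimum on the unit sphere is positive, that minimum is at least
\[
\big(2^{4-d/2}B\,4^d\big)^{-d\,8^d}.
\]
Choose a polynomially bounded $m$ such that $16\omega_m^2$ is below this bound for $G$. Put $F=G+H_m$, where the two forms share only $t_0$.

If the system is solvable, then $G$ vanishes at a point with $t_0=1$, and $F$ takes a negative value by (i). Otherwise $G\ge16\omega_m^2t_0^4$ everywhere, and $F\ge0$ by (i). \hfill$\square$

\end{document}
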